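# A complete graphical criterion for conditionally-additive-noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional equation has the conditionally-additive-noise (CAN) form if, after conditioning on a set $\mathbf S$, the variance or the whole residual of a variable $Y$ does not depend on a predictor $X$. Chicharro, Panzeri and Shpitser described this form by distributional conditions on the parents of $Y$, and assumed that it does not arise by accident. We give a graphical criterion that is sound and complete for every pair of variables and every conditioning set, in smooth nonlinear systems with arbitrary hidden variables. The only obstruction is an *active tripod*: a nonlinearity of a single equation that is d-connected once to $X$ and twice to $Y$. Without an active tripod, the residual is independent of $X$ given $\mathbf S$. With one, even the conditional variance depends on $X$, for every fixed choice of the nonlinear mechanisms and almost all values of finitely many affine and noise parameters. Hence the variance test and the residual test are generically equivalent, and the faithfulness assumptions of the CAN framework hold almost everywhere. The criterion can be checked in linear time. Deciding whether some observed conditioning set satisfies it is NP-complete.

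## 1 Introduction

Observational data constrain a causal structure in more ways than through conditional independencies. Additive-noise (AN) methods use one further type of constraint, the independence of a regression residual from its predictors (Hoyer et al., 2009; Peters et al., 2014). Chicharro et al. (2019) extended these methods to systems with hidden variables whose equations become additive only after conditioning. They studied independencies of nonlinear regression residuals (nrr-independencies) and of conditional variances (cv-independencies). For conditional independencies, d-separation says exactly which ones a structure implies, and all others fail for almost all parameters (Spirtes et al., 2000; Meek, 1995). Chicharro et al. left graphical criteria for their two types of independence to future work.

We provide such a criterion and strengthen their Theorems 1 and 2 in four respects. First, the criterion uses only the graph and the list of second derivatives that do not vanish identically. Second, $X$ need not be a parent of $Y$, no adjacency is required, and $\mathbf S$ may contain descendants of either variable. Third, one criterion governs both types of independence, which therefore coincide generically. Fourth, we prove that contributions from different parts of the system cancel only on a null set of parameters.

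The last point turns the faithfulness assumptions of the CAN framework into generic properties. It also strengthens the conclusion of the associated inference rule from "$Y$ is not a parent of $X$" to "$Y$ is not an ancestor of $X$". The nonlinear functions are never perturbed, and additive Gaussian noise stays Gaussian. The criterion thus also covers systems that mix linear Gaussian parts with nonlinear or non-Gaussian parts.

Section 2 recalls earlier results, and Section 3 defines the systems we study. Section 4 states the criterion and its consequences for inference. Section 5 gives examples, and Section 6 treats the search for a conditioning set. The longer proofs are collected in the Appendix.

## 2 Previous work on conditionally-additive-noise models

Let $\mathcal G$ be a directed acyclic graph (DAG) on real variables $\mathbf V=\{V_1,\dots,V_n\}$, numbered in causal order. Any of them may be hidden. The augmented graph $\mathcal G^+$ has an additional noise node $E_i\to V_i$ for each $i$. A *node* is a variable or a noise. The arguments of the equation of $V_i$ are $\mathbf P_i=\mathbf{Pa}_i\cup\{E_i\}$, where $\mathbf{Pa}_i$ are its parents in $\mathcal G$. Ancestors and d-connection refer to $\mathcal G^+$, and the set of ancestors $\mathbf{An}(\mathbf W)$ includes $\mathbf W$. Throughout, $X\neq Y$ are variables and $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$.

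**Definition 1** *The two CAN forms (Chicharro et al., 2019):* Cv-independence, written $\sigma_{Y|X,\mathbf S}\perp X$, holds if $\operatorname{Var}(Y\mid X=x,\mathbf S=s)$ is constant in $x$ for every $s$. Nrr-independence holds if $Y-\mathbb E[Y\mid X,\mathbf S]$ is independent of $X$ given $\mathbf S$.

The second property implies the first. Theorems 1 and 2 of Chicharro et al. concern a parent $X$ of $Y$ that is adjacent to all other potential causes of $Y$. They require three things:

- Neither the noise nor a hidden parent interacts with $X$, and certain observed parents belong to $\mathbf S$.
- Hidden parents that enter nonlinearly are independent of $X$ given $\mathbf S$.
- The remaining terms have conditional variances and covariances (or, for nrr-independence, residuals) that do not depend on $X$.

The last requirement poses the original question again for other variables. Moreover, although the conditions are stated as necessary and sufficient, both directions need a qualification.

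**Proposition 1** *Limits of the known conditions:* The conditions of Theorems 1 and 2 of Chicharro et al. are not sufficient for arbitrary $\mathbf S$, and they are not necessary for every parameter value.

Proof of Proposition 1: Let $X$ and all noises be independent and standard normal. First take $Y=X+E_Y$, $W=Y^2+E_W$ and $\mathbf S=\{W\}$. All the conditions hold trivially. The conditional density of $Y$ is proportional to $e^{xy}q_w(y)$, with $q_w(y)=\exp(-y^2/2-(w-y^2)^2/2)$. Its variance is the second derivative in $x$ of the log-Laplace transform of $q_w$. This is not constant, because $q_w$ is not proportional to a Gaussian density.

Next take hidden variables $U_k=X+E_k$, $k=1,2$, and
$$Y=X+U_1\cos X+U_2\sin X+E_Y. \tag{1}$$
Both hidden parents interact with $X$, yet the residual has law $N(0,2)$ for every value of $X$. $\Box$

If $E_1$ in Eq. 1 is uniform with unit variance, the conditional variance is still constant, but the fourth cumulant is not. So the two CAN forms can be equivalent only generically.

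The closest later result is Theorem 1 of Schultheiss and Bühlmann (2024). It gives nrr-independence when the hidden parents of $Y$, including its noise, are conditionally independent of $X$ and additively separated from it. They note that the converse fails for Gaussian systems, and otherwise treat residual independence as a proxy for these conditions. Maeda and Shimizu (2021) and Pham et al. (2025) relate residual independence to unobserved paths in causal additive models. That approach rests on a faithfulness condition for residuals, which Ashman et al. (2023) also adopt. Graphical criteria are known for linear non-Gaussian models (Xie et al., 2020). Without hidden variables, Rothenhäusler et al. (2018) treat partially linear Gaussian models, and Chikahara (2026) separates the parents that act on the mean from those that act on the variance. We know of no complete criterion for either independence in general nonlinear systems.

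## 3 Functional equations and their affine families

We fix a mechanism $g_i:\mathbb R^{\mathbf P_i}\to\mathbb R$ for each variable.

**Assumption 1** *Regular mechanisms:* Each $g_i(v,e)$ is twice continuously differentiable and nondecreasing in its noise argument $e$. Moreover, $|g_i(v,e)|\le M(1+|v|)^M\exp(M|e|)$ for some $M$.

The *affine family* of these mechanisms consists of the systems
$$V_i=G_i(\mathbf P_i)\equiv g_i(\mathbf P_i)+b_{i0}+\sum_{J\in\mathbf P_i}b_{iJ}J,\qquad E_i\sim N(a_i,\omega_i), \tag{2}$$
with independent noises. The parameter $\theta=(b,a,\omega)$ ranges over the open Euclidean set $\Theta$ defined by $b_{iE_i}>0$ and $\omega_i>0$. Conditional variances have continuous versions (Lemma 2), and we always use these.

The Gaussian law of $E_i$ is a choice of coordinates. A noise whose density is positive and continuously differentiable on its supporting interval is an increasing $C^2$ function of a Gaussian variable, and this function is absorbed into $g_i$. The growth bound allows tails as heavy as the lognormal. A noise that acts non-monotonically, or a random coefficient, can be represented as a hidden root of $\mathcal G$. Thus Eq. 2 includes smooth AN, location-scale, polynomial and linear mixed equations in any combination.

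The system $V_i=g_i(\mathbf P_i)$ is the limit of the family as $b\to0$. The affine terms change no second derivative, so they preserve the division of an equation into linear, nonlinear and interaction terms. They do vary the shape of a non-Gaussian noise, within a finite-dimensional family.

## 4 Graphical characterization of the CAN form

### 4.1 The tripod criterion

Given $(X,Y,\mathbf S)$, put $\mathbf O=\mathbf S\cup\{X\}$ and define two sets of nodes:
$$\begin{aligned}
\mathbf C_X&=\{X\}\cup\{J\notin\mathbf S:\ J\text{ is d-connected to }X\text{ given }\mathbf S\},\\
\mathbf C_Y&=\{Y\}\cup\{J\notin\mathbf O:\ J\text{ is d-connected to }Y\text{ given }\mathbf O\}.
\end{aligned}$$
These sets may overlap. Neither meets $\mathbf S$, and $X\notin\mathbf C_Y$.

**Definition 2** *Active tripods:* A tripod is a triple $(E_i,J,K)$ with $J,K\in\mathbf P_i$ and $\partial_J\partial_Kg_i\not\equiv0$. Entries may be repeated. The tripod is active for $(X,Y,\mathbf S)$ if one of its three positions holds a node of $\mathbf C_X$ and the other two hold nodes of $\mathbf C_Y$.

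For instance, a non-Gaussian additive noise gives the tripod $(E_i,E_i,E_i)$. A parent $J$ that modulates the noise gives $(E_i,J,E_i)$. A nonlinear effect of $J$ gives $(E_i,J,J)$, and an interaction of two parents gives $(E_i,J,K)$.

**Theorem 1** *Soundness and completeness of the tripod criterion:* Fix any DAG, any mechanisms satisfying Assumption 1, and any $(X,Y,\mathbf S)$.

1. If no tripod is active, then nrr-independence and cv-independence hold for every $\theta\in\Theta$.
2. If some tripod is active, then the set of $\theta$ for which cv-independence holds is closed in $\Theta$ and has Lebesgue measure zero.

Consequently there is a closed null set $\mathcal N\subset\Theta$ such that, for $\theta\notin\mathcal N$ and all $(X,Y,\mathbf S)$ simultaneously,
$$\sigma_{Y|X,\mathbf S}\perp X\iff Y-\mathbb E[Y\mid X,\mathbf S]\perp X\mid\mathbf S\iff\text{no tripod is active}.$$

Proof of Theorem 1: Appendices A.1–A.4.

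Eq. 1 shows that $\mathcal N$ cannot be dispensed with. The theorem also decides independence from a set of predictors, by applying it to each predictor with the others added to $\mathbf S$.

The three legs have a quantitative explanation. Fix $b$ and a solution $z^*=(v^*,e^*)$ of the equations, and put
$$B_{iJ}=b_{iJ}+\partial_Jg_i(z^*),\qquad H_{iJK}=\partial_J\partial_Kg_i(z^*).$$
The linearized system is the Gaussian vector $Z$ with independent $Z_{E_i}\sim N(0,\omega_i)$ and $Z_{V_i}=\sum_{J\in\mathbf P_i}B_{iJ}Z_J$. For each node let
$$c_J=\operatorname{Cov}(Z_J,Z_Y\mid Z_{\mathbf O}),\qquad d_J=\mathbb E[Z_J\mid Z_X=1,\ Z_{\mathbf S}=0],$$
and define
$$t(I,J,K)=d_Ic_Jc_K+c_Id_Jc_K+c_Ic_Jd_K,\qquad
\Delta=\sum_i\sum_{J,K\in\mathbf P_i}\frac{H_{iJK}\,t(E_i,J,K)}{\omega_iB_{iE_i}}. \tag{3}$$

**Proposition 2** *Cv-dependence at small noise:* If $E_i\sim N(e_i^*,h^2\omega_i)$ for all $i$, then as $h\downarrow0$,
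$$\operatorname{Var}(Y\mid X=x^*+h,\mathbf S=s^*)-\operatorname{Var}(Y\mid X=x^*,\mathbf S=s^*)=h^3\Delta+o(h^3).$$

Proof of Proposition 2: Appendix A.3.

One leg carries the change in $X$ to a nonlinearity. The other two carry its effect to the two factors of $Y$ in the variance. The expansion is an instance of Laplace's method for posterior moments (Tierney and Kadane, 1986), and it resembles the multi-trek rule for third cumulants of linear models (Robeva and Seby, 2021). The terms of Eq. 3 can have opposite signs even for two variables. The main step in Theorem 1 is to show that they never cancel identically. We then pass from one parameter value to almost all by analyticity, an argument familiar from Meek (1995) and Boeken et al. (2024).

### 4.2 Faithfulness and the inference of noncausality

Assumptions 3 and 4 of Chicharro et al. say the following, for cv- and nrr-independence respectively. If $Y$ is a parent of $X$ and the independence holds for $(X,Y,\mathbf S)$, then it also holds with $X$ and $Y$ exchanged, given some $\mathbf S'\subseteq\mathbf S$. We can now prove this for all ancestors, and name the subset.

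**Proposition 3** *Generic faithfulness:* Let $\theta\notin\mathcal N$ and suppose that $\sigma_{Y|X,\mathbf S}\perp X$.

1. If $Y\in\mathbf{An}(X)$, put $\mathbf S'=\mathbf S\cap\mathbf{An}(X)$. Then either $X\perp Y\mid\mathbf S'$, or $(X,Y)$ is Gaussian given each value of $\mathbf S'$. In both cases cv- and nrr-independence hold for $(Y,X,\mathbf S')$.
2. If $Y\in\mathbf{An}(\mathbf S\cup\{X\})$, then either $X\perp Y\mid\mathbf S$, or $Y$ is Gaussian given each value of $(X,\mathbf S)$.

Proof of Proposition 3: Appendix A.5.

Suppose that $\sigma_{Y|X,\mathbf S}\perp X$ is observed. By part 1, if $\sigma_{X|Y,\mathbf S'}\not\perp Y$ for all $\mathbf S'\subseteq\mathbf S$, there is no directed path from $Y$ to $X$. Part 2 gives a rule that avoids these $2^{|\mathbf S|}$ reverse tests. If $X$ and $Y$ are dependent given $\mathbf S$ and the conditional law of $Y$ is not Gaussian, then $Y$ is an ancestor neither of $X$ nor of any member of $\mathbf S$.

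Neither rule shows that $X$ causes $Y$. In the affine family of $X=U+E_X$, $Y=U+E_Y^3$, with $U$ hidden and Gaussian, the only tripod is inactive for $(X,Y,\emptyset)$ and active for $(Y,X,\emptyset)$.

## 5 Examples

In Table 1, variables named $U$ are hidden, and variables without an equation are Gaussian roots. Each system stands for its affine family.

**Table 1.** Both CAN forms hold when the last column reads "none". Otherwise both fail almost everywhere.

| | Equations | $\mathbf S$ | Active tripod |
|---|---|---|---|
| A | $X=W+E_X$, $\ Y=X+W+U_1U_2+E_Y$ | $\emptyset$ or $\{W\}$ | none |
| B | $X=W+U_1U_2+E_X$, $\ Y=X+W+E_Y$ | $\emptyset$ | $(E_X,U_1,U_2)$ |
| | | $\{W\}$ | none |
| C | $U=X^2+E_U^3$, $\ Y=U+E_Y$ | $\emptyset$ | none |
| D | $U=X+E_U$, $\ Y=U^2+E_Y$ | $\emptyset$ | $(E_Y,U,U)$ |
| E | $Y=X^2+E_Y$, $\ W=Y+\sin X+E_W$ | $\{W\}$ | none |
| F | $Y=X^2+E_Y$, $\ W=Y+\sin X+E_W^3$ | $\{W\}$ | $(E_W,E_W,E_W)$ |
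| G | $X=U_1+E_X$, $\ Y=X^2+U_1+E_Y^3$, $\ W=U_1+U_2^2+E_W$ | $\emptyset$ | none |
| | | $\{W\}$ | $(E_W,U_2,U_2)$ |

Systems A and B are the first two linear mixed models of Chicharro et al., and the criterion recovers their conclusions. Systems C and D show that the effect of a hidden mediator depends on where the nonlinearity lies.

In E the CAN form survives conditioning on a child of $Y$, although the system is nonlinear. In F, a non-Gaussian noise in that child destroys it. In G the CAN form survives hidden confounding. It is lost after conditioning on $W$, through a nonlinearity in a variable that is an ancestor of neither $X$ nor $Y$. The independencies in C, E and G are not covered by the sufficient conditions of Schultheiss and Bühlmann (2024).

## 6 The search for a conditioning set

Call a set $\mathbf S$ of observed variables *valid* if no tripod is active for $(X,Y,\mathbf S)$. As Table 1 shows, enlarging a set can either create or destroy validity.

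**Theorem 2** *Complexity of obtaining the CAN form:* Let the input consist of $\mathcal G$, its tripods, the set of observed variables, and $X,Y$.

1. The validity of a given set can be decided in linear time.
2. Deciding whether a valid set exists is NP-complete. This holds even if $Y$ is a quadratic polynomial of its parents plus Gaussian noise and all other equations are linear Gaussian.
3. If $\partial_{E_i}^2g_i\not\equiv0$ for all $i$, a valid set can be found, or shown not to exist, in polynomial time.

Proof of Theorem 2: Appendix A.6.

## 7 Conclusions

Both CAN forms are characterized by the absence of an active tripod. This plays the role for cv- and nrr-independence that d-separation plays for conditional independence. In particular, the conditional variance generically detects every failure of residual independence, and the asymmetries used for causal inference generically point in a correct direction.

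The results concern population distributions of smooth acyclic systems with real variables. They do not bound the sample size needed to detect a dependence, which can be arbitrarily weak near $\mathcal N$. Recovering all the causal information contained in the full pattern of cv-independencies remains open.

## Appendix

### A.1 Two preliminary lemmas

Write $\mathbf F_i=\mathbf P_i\cup\{V_i\}$. The moral graph of an ancestral set joins two nodes if both lie in $\mathbf F_i$ for some variable $V_i$ of that set. We use the criterion of Lauritzen et al. (1990): nodes $J,K\notin\mathbf W$ are d-connected given $\mathbf W$ if and only if a path avoiding $\mathbf W$ joins them in the moral graph of $\mathbf{An}(\{J,K\}\cup\mathbf W)$.

Let $\mathbf A=\mathbf{An}(\mathbf O)$, and let $\mathbf R$ be the set of variables in $\mathbf{An}(Y)\setminus\mathbf A$. A *block* is a connected component of the moral graph of $\mathbf A$ after deleting $\mathbf O$. For $V_i\in\mathbf A$, the set $\mathbf F_i\setminus\mathbf O$ contains $E_i$ and lies in one block. We say that equation $i$ belongs to this block. A block is *exposed* if $X\in\mathbf F_i$ for one of its equations. It is *relevant* if it contains $Y$ or a parent of a variable in $\mathbf R$.

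**Lemma 1** *Blocks and d-connection:*

- (a) A node of a block is in $\mathbf C_X$ if and only if the block is exposed.
- (b) A node of a block is in $\mathbf C_Y$ if and only if the block is relevant. If $V_i\in\mathbf R$, then $\mathbf F_i\setminus\mathbf O\subseteq\mathbf C_Y$.
- (c) If $V_i\notin\mathbf A$, then $E_i\notin\mathbf C_X$. If $V_i\notin\mathbf A\cup\mathbf R$, then also $E_i\notin\mathbf C_Y$.
- (d) If no tripod is active for $\mathbf S$, none is active for $\mathbf S'=\mathbf S\cap\mathbf{An}(\{X,Y\})$.

Proof: Part (a) is the moralization criterion in $\mathbf A$.

The moral graph of $\mathbf{An}(\mathbf O\cup\{Y\})$ arises from that of $\mathbf A$ by adding the complete graphs on $\mathbf F_i$ for $V_i\in\mathbf R$. Each variable of $\mathbf R$ has a directed path to $Y$ inside $\mathbf R$. After deleting $\mathbf O$, the component of $Y$ therefore consists of $\mathbf R$, its noises, and the relevant blocks. This proves (b).

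In (c), $E_i$ is isolated in the moral graph concerned.

For (d), a tripod active for $\mathbf S'$ lies in $\mathbf{An}(\{X,Y\})$ by (c). So do the moral paths that make it active. These paths avoid $\mathbf S'$, hence they avoid $\mathbf S$, and they persist in the larger moral graphs for $\mathbf S$. $\Box$

**Lemma 2** *Regularity of conditional variances:* The function $\operatorname{Var}_\theta(Y\mid\mathbf O=o)$ is finite and continuous in $(o,\theta)$. For fixed $o$ and $b$ it is real analytic in $(a,\omega)$.

Proof: Since $\partial_{E_i}G_i\ge b_{iE_i}>0$, the solution map $\Phi_b:e\mapsto v$ is a triangular $C^2$ diffeomorphism of $\mathbb R^n$. Let $\Psi$ be its inverse. The Jacobian determinant of $\Psi$ is the positive $C^1$ function $j=\prod_i1/\partial_{E_i}G_i$. Induction along the causal order gives $|\Phi_b(e)|\le M'\exp(M'|e|)$, locally uniformly in $b$.

Let $\bar v$ and $\bar e$ collect the coordinates with $V_i\notin\mathbf O$. For fixed $o$, the map $\bar v\mapsto\bar e$ is again a triangular diffeomorphism, and
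$$j\,d\bar v=j_{\mathbf O}\,d\bar e,\qquad j_{\mathbf O}=\prod_{V_i\in\mathbf O}\frac1{\partial_{E_i}G_i}\le\prod_{V_i\in\mathbf O}\frac1{b_{iE_i}}. \tag{4}$$
The conditional variance is $I_2/I_0-(I_1/I_0)^2$, where
$$I_k=\int y^k\exp\Big(-\sum_i\frac{(e_i-a_i)^2}{2\omega_i}\Big)\,j_{\mathbf O}\,d\bar e.$$
Here $y$, $j_{\mathbf O}$ and the remaining coordinates of $e$ are continuous functions of $(\bar e,o,b)$ that do not involve $(a,\omega)$.

The integrand is holomorphic in the $a_i$ and $1/\omega_i$ on the region $\operatorname{Re}(1/\omega_i)>0$. Locally uniformly in all parameters, it is bounded by a multiple of $\exp(M''|e|-2\kappa|e|^2)$ with $\kappa>0$, and hence by a multiple of $\exp(-\kappa|\bar e|^2)$. Dominated convergence gives continuity and holomorphy of $I_k$. Finally, $I_0>0$ for real parameters. $\Box$

### A.2 Proof of Theorem 1, part 1

Fix $\theta$ and $s$. The density of the variables of $\mathbf A$ is the product of their conditional densities given their parents. Given $\mathbf O=(x,s)$, the variables of different blocks are therefore independent. Those of one block have a density proportional to the product of the factors of its equations. The noises of $\mathbf R$ are independent of $\mathbf A$.

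Consider the nodes of $\mathbf O$, the variables of the relevant blocks, and $\mathbf R$ with its noises. On one probability space we construct versions $J(x)$ of these nodes, for all $x\in\mathbb R$, whose joint law is the conditional law given $(x,s)$ and which satisfy
$$J(x)=J(0)+m_J(x),\qquad m_J\text{ deterministic},\qquad m_J\equiv0\ \text{ if }J\notin\mathbf C_X. \tag{5}$$
This is immediate for $\mathbf O$ and for the noises of $\mathbf R$. It is also immediate for a block that is not exposed, because its factors do not involve $x$.

*Exposed relevant blocks.* All nodes of such a block lie in $\mathbf C_X\cap\mathbf C_Y$. Let $i$ be one of its equations, and let $J\in\mathbf P_i\setminus\mathbf O$ and $K\in\mathbf P_i\setminus\mathbf S$. Then $E_i,J\in\mathbf C_Y$ and $K\in\mathbf C_X$. Since no tripod is active, $\partial_J\partial_KG_i\equiv0$. Thus $\partial_JG_i$ depends only on arguments in $\mathbf S$, and
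$$G_i=\mu_i(x,s)+\sum_{J\in\mathbf P_i\setminus\mathbf O}\gamma_{iJ}(s)\,J,\qquad\gamma_{iE_i}(s)>0. \tag{6}$$
The logarithm of each factor is then a quadratic polynomial in the variables of the block, with second-order part depending only on $s$. These variables are therefore conditionally Gaussian, with a covariance that does not depend on $x$. This gives Eq. 5.

*Variables of $\mathbf R$.* Define these by their equations, in causal order. Let $V_i\in\mathbf R$. By induction and Lemma 1(b), its argument vector at $x$ has the form $z^0+\xi+m$. Here $z^0$ is a constant, the random vector $\xi$ does not depend on $x$ and is supported on $\mathbf C_Y$, and $m=(m_J(x))_{J\in\mathbf P_i}$ is supported on $\mathbf C_X$. As $E_i\in\mathbf C_Y$, we have $\partial_J\partial_KG_i\equiv0$ whenever $J\in\mathbf C_X$ and $K\in\mathbf C_Y$. Hence
$$G_i(z^0+\xi+m)-G_i(z^0+\xi)-G_i(z^0+m)+G_i(z^0)=\int_0^1\!\!\int_0^1m^\top\nabla^2G_i(z^0+u\xi+u'm)\,\xi\,du\,du'=0.$$
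So $V_i(x)-V_i(0)=G_i(z^0+m)-G_i(z^0)$ is deterministic. If it is nonzero, some argument of $V_i$ is in $\mathbf C_X$, and then $V_i\in\mathbf C_X$ by moralization. This completes the induction.

The variable $Y$ lies in $\mathbf R$ or in a relevant block. By Eq. 5, the conditional law of $Y-\mathbb E[Y\mid x,s]$ does not depend on $x$. $\Box$

### A.3 Proof of Proposition 2

Substitute $v=v^*+hw$, and let $z(w)=(w,\Psi'(v^*)w)$, a vector indexed by nodes. Differentiating the identity $v_i=G_i(v_{\mathbf{Pa}_i},\Psi_i(v))$ once and twice gives
$$z_{V_i}=\sum_JB_{iJ}z_J,\qquad B_{iE_i}\Psi_i''(v^*)[w,w]=-\sum_{J,K}H_{iJK}z_Jz_K.$$
Thus $Z$ has the law of $z(w)$ when $w$ has density proportional to $\exp(-Q_0)$, where $Q_0=\sum_iz_{E_i}^2/(2\omega_i)$. For each fixed $w$,
$$Q_h(w)\equiv\sum_i\frac{(\Psi_i(v^*+hw)-e_i^*)^2}{2h^2\omega_i}=Q_0-hP+o(h),\qquad P=\sum_{i,J,K}\frac{H_{iJK}\,z_{E_i}z_Jz_K}{2\omega_iB_{iE_i}}.$$
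Also $j_h(w)\equiv j(v^*+hw)/j(v^*)=1+h\ell(w)+o(h)$, with $\ell$ linear.

Fix $w_{\mathbf O}=r$. We claim that for $k=0,1,2$,
$$\int w_Y^k\exp(-Q_h)\,j_h\,d\bar w=\int w_Y^k\exp(-Q_0)\big(1+h(P+\ell)\big)\,d\bar w+o(h). \tag{7}$$
For a small fixed $\delta>0$, Taylor's theorem and the invertibility of $\Psi'(v^*)$ give constants $\kappa,M>0$ such that, on $|hw|\le\delta$,
$$\min(Q_h,Q_0)\ge\kappa|w|^2,\qquad|Q_h-Q_0|\le Mh|w|^3,\qquad|j_h-1|\le Mh|w|.$$
On this region, $h^{-1}|\exp(-Q_h)j_h-\exp(-Q_0)|$ is bounded by a fixed polynomial in $|w|$ times $\exp(-\kappa|w|^2)$. So dominated convergence applies there.

On $|hw|>\delta$, continuity of $\Phi_b$ gives $|\Psi(v)-e^*|\ge\delta'$ for some $\delta'>0$. For $h\le1$ and some $\kappa'>0$ we then have
$$\exp(-Q_h)\le\exp(-\kappa'/h^2)\exp(-\kappa'|e-e^*|^2).$$
By Eq. 4 and the growth bound on $\Phi_b$, this region contributes $O(h^{-n-2}\exp(-\kappa'/h^2))$ to the left side of Eq. 7. Its contribution to the right side is a Gaussian tail, which is also $o(h)$. This proves Eq. 7.

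Taking ratios, the conditional variance of $w_Y$ is
$$c_Y+h\operatorname{Cov}\big((Z_Y-\mathbb E[Z_Y\mid r])^2,\ P+\ell\ \big|\ r\big)+o(h),$$
where conditioning on $r$ means $Z_{\mathbf O}=r$. Two Gaussian integrations by parts turn the covariance into $\mathbb E[\partial_c^2(P+\ell)\mid r]$, with $\partial_c=\sum_Jc_J\,\partial/\partial z_J$. Now $\partial_c^2\ell=0$, and
$$\partial_c^2(z_Iz_Jz_K)=2(z_Ic_Jc_K+c_Iz_Jc_K+c_Ic_Jz_K)$$
is linear in $z$. The conditional mean of $Z$ is $0$ for $r=0$, and it is $d$ for $r_X=1$, $r_{\mathbf S}=0$. The two conditional variances of $w_Y$ therefore differ by $h\Delta+o(h)$. Multiplying by $h^2$ gives the result. $\Box$

### A.4 Proof of Theorem 1, part 2

Regard $c$, $d$ and $\Sigma_{JK}=\operatorname{Cov}(Z_J,Z_K\mid Z_{\mathbf O})$ as rational functions of free parameters $(B,\omega)$, on the domain $B_{iE_i}>0$, $\omega_i>0$. A product of nonzero rational functions is nonzero.

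In a linear Gaussian DAG model, the conditional covariance of two variables vanishes identically in the parameters if and only if the variables are d-separated (Spirtes et al., 2000; Meek, 1995). This remains true when one of the two is a noise $E_i$. To see this, split $Z_{E_i}=N+N'$ into independent centered Gaussians. Treat $N$ as a new root variable with only child $V_i$, and $N'$ as the noise of $V_i$. The resulting models fill an open set of parameters for the enlarged DAG. The node $N$ has the same d-connections as $E_i$. Its conditional covariances with the original variables are those of $Z_{E_i}$ multiplied by $\operatorname{Var}(N)/\omega_i$.

Since $d_J=\operatorname{Cov}(Z_J,Z_X\mid Z_{\mathbf S})/\operatorname{Var}(Z_X\mid Z_{\mathbf S})$, we obtain
$$c_J\not\equiv0\iff J\in\mathbf C_Y,\qquad d_J\not\equiv0\iff J\in\mathbf C_X. \tag{8}$$

**Lemma 3** *No cancellation within a tripod:* If $(E_i,J,K)$ is active, then $t(E_i,J,K)\not\equiv0$.

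Proof: Write $E=E_i$. If some entry is outside $\mathbf C_Y$, only one of the three terms of $t$ survives, and it is nonzero by Eq. 8. So assume $E,J,K\in\mathbf C_Y$. In particular, none of them is in $\mathbf O$.

*Case 1: $E\in\mathbf C_X$.* By Lemma 1(c), $V_i\in\mathbf A$. For each parent $L\notin\mathbf O$ of $V_i$ in $\mathcal G$, the path $L\to V_i\leftarrow E$ is active given $\mathbf O$, so $\Sigma_{LE}\not\equiv0$. Also $\Sigma_{EE}\not\equiv0$, because $c_E=\Sigma_{EY}\not\equiv0$.

Replace $1/\omega_i$ by $1/\omega_i+\eta$, with $\eta\ge0$. Up to normalization, this multiplies the conditional density by $\exp(-\eta z_E^2/2)$. With $u=\eta/(1+\eta\Sigma_{EE})$, the Gaussian update formulas give, for every node $L$,
$$c_L\mapsto c_L-u\Sigma_{LE}c_E,\qquad d_L\mapsto d_L-u\Sigma_{LE}d_E.$$
Along this curve $t$ is a polynomial in $u$, and its coefficient of $u^3$ is
$$-3\,\Sigma_{EE}\Sigma_{JE}\Sigma_{KE}\,c_E^2\,d_E.$$
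Every factor is a nonzero rational function of the starting point. Hence $t\not\equiv0$.

*Case 2: $E\notin\mathbf C_X$.* Now $t=c_E(d_Jc_K+c_Jd_K)$, and at least one of $J,K$ is in $\mathbf C_X$. The claim follows from Eq. 8 if $J=K$ or if only one of them is in $\mathbf C_X$.

Otherwise $J$ and $K$ are distinct unconditioned variables in $\mathbf C_X$. If $V_i$ were in $\mathbf A$, then $E$ would share an exposed block with $J$, contrary to $E\notin\mathbf C_X$. So $V_i\in\mathbf R$, by Lemma 1(c).

Consequently $Z_{\mathbf O}$, $Z_J$ and $Z_K$ do not depend on the coefficients $B_{iL}$. On the other hand, $\partial Z_Y/\partial B_{iL}=\pi Z_L$. Here $\pi$ is the sum over directed paths from $V_i$ to $Y$ of the products of their coefficients, with $\pi=1$ if $V_i=Y$. It is a nonzero polynomial. If $d_Jc_K+c_Jd_K\equiv0$, differentiation in $B_{iJ}$ and $B_{iK}$ gives
$$\pi\begin{pmatrix}\Sigma_{JJ}&\Sigma_{JK}\\ \Sigma_{JK}&\Sigma_{KK}\end{pmatrix}\begin{pmatrix}d_K\\ d_J\end{pmatrix}\equiv0.$$
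The matrix is positive definite, because the variables have a nondegenerate joint Gaussian law. Hence $d_J\equiv0$, contradicting Eq. 8. $\Box$

**Lemma 4** *No cancellation between tripods:* Fix numbers $H_{iJK}=H_{iKJ}$, with $H_{iJK}\ne0$ for some active tripod. Then $\Delta$ is a nonzero rational function of $(B,\omega)$.

Proof: Rescale each node of the linear system, $Z_L\mapsto\lambda_LZ_L$, with arbitrary $\lambda_L>0$. The result is the linear system with parameters $\lambda_{V_i}B_{iL}/\lambda_L$ and $\lambda_{E_i}^2\omega_i$. Under this change,
$$c_L\mapsto\lambda_L\lambda_Yc_L,\qquad d_L\mapsto\lambda_Ld_L/\lambda_X.$$
The term $(i,J,K)$ of Eq. 3 is therefore multiplied by
$$\frac{\lambda_Y^2}{\lambda_X}\cdot\frac{\lambda_J\lambda_K}{\lambda_{V_i}}.$$
Since $V_i\notin\mathbf P_i$, this Laurent monomial determines $i$ and the unordered pair $\{J,K\}$. Distinct Laurent monomials are linearly independent, and the terms $(i,J,K)$ and $(i,K,J)$ are equal. If $\Delta\equiv0$, every term of Eq. 3 would vanish identically, contradicting Lemma 3. $\Box$

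We now complete the proof. Let $(E_i,J,K)$ be active, and let $\mathcal Z$ be the nonempty open set of all $z=(v,e)\in\mathbb R^{2n}$ with $\partial_J\partial_Kg_i(z)\ne0$. Split $b$ into intercepts $b^0$ and slopes $b^1$.

Call a pair $(z,b^1)$ with $z\in\mathcal Z$ *bad* if $\Delta$ vanishes for every $\omega$ when computed with $H=\nabla^2g(z)$ and $B=b^1+\nabla g(z)$. The bad pairs form a relatively closed set. By Lemma 4, its section at each $z$ is null. So the set itself is null.

For given slopes, a point $z$ solves the equations for exactly one vector of intercepts, namely
$$b_{k0}=v_k-g_k(z)-\sum_{L\in\mathbf P_k}b_{kL}z_L.$$
The map $(v,e,b^1)\mapsto(b^0,e,b^1)$ is a $C^2$ diffeomorphism with Jacobian determinant one, because it is triangular in $v$ with unit diagonal. By Fubini's theorem, for almost every $b$, the pair $((\Phi_b(e),e),b^1)$ is bad only for a null set of $e$.

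For every $b$, the set of $e$ with $(\Phi_b(e),e)\in\mathcal Z$ is open. It is nonempty, because the map $(e_1,\dots,e_{i-1})\mapsto(v_1,\dots,v_{i-1})$ is onto and $e_i$ is free. Hence for almost every $b$ there are a solution $z^*$ and variances $\omega$ with $\Delta\ne0$.

Fix such a $b$. Proposition 2, with $h$ small, provides two values $o,o'$ of $\mathbf O$ that differ only in $X$, and noise parameters for which
$$\operatorname{Var}(Y\mid\mathbf O=o)-\operatorname{Var}(Y\mid\mathbf O=o')\ne0.$$
Keep $b,o,o'$ fixed. By Lemma 2, this difference is a nonzero real analytic function of $(a,\omega)$ on a connected domain. Its zero set is therefore null.

The set of $\theta$ with cv-independence is closed by Lemma 2, and we have shown that almost all of its sections in $b$ are null. So it is null. Finally, let $\mathcal N$ be the union of these sets over the finitely many $(X,Y,\mathbf S)$ that have an active tripod. $\Box$

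### A.5 Proof of Proposition 3

By Theorem 1, no tripod is active.

For part 2, $Y$ lies in a block, which is relevant. If the block is not exposed, its conditional law does not involve $x$, so $X\perp Y\mid\mathbf S$. If it is exposed, it is conditionally Gaussian by Eq. 6.

For part 1, we have $\mathbf{An}(\{X,Y\})=\mathbf{An}(X)$. By Lemma 1(d) we may replace $\mathbf S$ with $\mathbf S'$. Then $\mathbf A=\mathbf{An}(X)$, and $X$ is an argument of no equation in $\mathbf A$. If the block of $Y$ is not exposed, then $X\perp Y\mid\mathbf S'$.

Otherwise the equation of $X$ belongs to this block. Eq. 6 holds for all equations of the block, with $\mu_i$ free of $x$. Given $\mathbf S'$, the joint density of $X$ and the variables of the block is proportional to the product of the factors of these equations. Its logarithm is a quadratic polynomial, so $(X,Y)$ is conditionally Gaussian.

In both cases, $X-\mathbb E[X\mid Y,\mathbf S']$ is independent of $Y$ given $\mathbf S'$. $\Box$

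### A.6 Proof of Theorem 2

*Part 1.* The set of nodes d-connected to a given node can be computed in linear time (Geiger et al., 1990). Compute $\mathbf C_X$ and $\mathbf C_Y$, and inspect each tripod.

*Part 2.* The problem is in NP by part 1. We reduce from 3-SAT. For each clause $q$, introduce observed variables $L_{q1},L_{q2},L_{q3}$, one for each literal occurrence, and hidden roots $U_{q1},U_{q2},U_{q3}$. Connect them by
$$X\to L_{q1}\leftarrow U_{q1}\to L_{q2}\leftarrow U_{q2}\to L_{q3}\leftarrow U_{q3}.$$
Let $Y$ be a sink whose parents are $X$, all $L_{qk}$ and all $U_{q3}$. Put
$$g_Y=\sum_qU_{q3}^2+\sum LL',$$
where the second sum runs over pairs of complementary occurrences. All other mechanisms are zero.

For every $\mathbf S$ we have $E_Y\in\mathbf C_Y\setminus\mathbf C_X$, and every unconditioned parent of $Y$ is in $\mathbf C_Y$. No path that is active given $\mathbf S$ passes through the collider $Y$. Hence $U_{q3}\in\mathbf C_X$ exactly when all three $L_{qk}$ are in $\mathbf S$. Otherwise the first $L_{qk}$ outside $\mathbf S$ is in $\mathbf C_X$.

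Suppose that $\mathbf S$ is valid. Since $(E_Y,U_{q3},U_{q3})$ is inactive, each clause has a first occurrence outside $\mathbf S$. No two of these are complementary, since $(E_Y,L,L')$ would then be active. So the formula is satisfiable.

Conversely, given a satisfying assignment, choose one true occurrence in each clause and let $\mathbf S$ consist of all other occurrences. Then no $U_{q3}$ is in $\mathbf C_X$, and each product $LL'$ has a factor in $\mathbf S$. So $\mathbf S$ is valid.

*Part 3.* Let $\mathbf S_0$ be the set of observed variables in $\mathbf{An}(\{X,Y\})\setminus\{X,Y\}$. By Lemma 1(d) it suffices to consider subsets of $\mathbf S_0$. For these subsets, membership of a node of $\mathbf{An}(\{X,Y\})$ in $\mathbf C_Y$ is decided in one fixed moral graph. It therefore persists when $\mathbf S$ shrinks.

Start with $\mathbf S=\mathbf S_0$. We maintain the property that $\mathbf S$ contains every valid subset of $\mathbf S_0$. Suppose that some equation satisfies
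$$V_i\in\mathbf A,\qquad X\in\mathbf F_i,\qquad E_i\in\mathbf C_Y. \tag{9}$$
For any valid $\mathbf S'\subseteq\mathbf S$, the tripod $(E_i,E_i,E_i)$ must be inactive, so $E_i\notin\mathbf C_X$ for $\mathbf S'$. By Lemma 1(a), this forces $V_i\notin\mathbf{An}(\mathbf S'\cup\{X\})$. If $V_i=X$, no valid set exists. Otherwise $V_i$ is a child of $X$, and we delete $V_i$ and its descendants from $\mathbf S$. This removes at least one element. After at most $n$ steps, either we have stopped or no equation satisfies Eq. 9. In the latter case no block is both exposed and relevant.

If the final $\mathbf S$ is valid, output it. Otherwise let $(E_i,J,K)$ be active. We show that it is active for every $\mathbf S'\subseteq\mathbf S$, so that no valid set exists.

If $V_i$ were in $\mathbf A$, its block would be both exposed and relevant. So $V_i\in\mathbf R$, and by Lemma 1(c) we may assume that $J\in\mathbf C_X$ and $E_i,K\in\mathbf C_Y$. The last two memberships persist for $\mathbf S'$. So does the first if $J=X$.

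If $J\ne X$, then $J\in\mathbf C_Y$ by Lemma 1(b). Take a path from $J$ to $X$ that avoids $\mathbf S$ in the moral graph of $\mathbf{An}(\{J\}\cup\mathbf O)$. Its last edge lies in some $\mathbf F_k$ that contains $X$ and a node of $\mathbf C_Y$. Thus $E_k\in\mathbf C_Y$, and the failure of Eq. 9 gives $V_k\notin\mathbf A$. So $V_k$ is a child of $X$ and an ancestor of $J$, and neither it nor any of its descendants is in $\mathbf S$. The directed path $X\to V_k\to\cdots\to J$ is then active given every $\mathbf S'\subseteq\mathbf S$. $\Box$

## References

Ashman, M., Ma, C., Hilmkil, A., Jennings, J., and Zhang, C. (2023). Causal reasoning in the presence of latent confounders via neural ADMG learning. arXiv:2303.12703.

Boeken, P., Forré, P., and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Chicharro, D., Panzeri, S., and Shpitser, I. (2019). Conditionally-additive-noise models for structure learning. arXiv:1905.08360.

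Chikahara, Y. (2026). Moment matters: Mean and variance causal graph discovery from heteroscedastic observational data. *KDD*. arXiv:2602.23602.

Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20, 507–534.

Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J., and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20, 491–505.

Maeda, T. N., and Shimizu, S. (2021). Discovery of causal additive models in the presence of unobserved variables. arXiv:2106.02234.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*. arXiv:1302.4973.

Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2009–2053.

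Pham, T., Maeda, T. N., and Shimizu, S. (2025). Causal additive models with unobserved causal paths and backdoor paths. arXiv:2502.07646.

Robeva, E., and Seby, J.-B. (2021). Multi-trek separation in linear structural equation models. *SIAM Journal on Applied Algebra and Geometry*, 5. arXiv:2001.10426.

Rothenhäusler, D., Ernest, J., and Bühlmann, P. (2018). Causal inference in partially linear structural equation models. *Annals of Statistics*, 46, 2904–2938.

Schultheiss, C., and Bühlmann, P. (2024). Assessing the overall and partial causal well-specification of nonlinear additive noise models. arXiv:2310.16502.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Tierney, L., and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *Journal of the American Statistical Association*, 81, 82–86.

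Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z., and Zhang, K. (2020). Generalized independent noise condition for estimating latent variable causal graphs. arXiv:2010.04917.
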